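# Sharp Lipschitz Thresholds for Interpolating Bidirectional GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidirectional GAN (BiGAN) has zero training loss exactly when its generator and encoder are inverse bijections between the latent sample and the data sample. We determine, up to logarithmic factors, all pairs of Lipschitz constants at which this is possible. Let $n$ be the sample size, $k$ the latent dimension and $d$ the intrinsic dimension of the data. For $k<d$, a generator constant $L$ and an encoder constant $K$ are feasible if and only if
$$L\ge n^{2/k-2/d},\qquad K\ge 1,\qquad LK\ge n^{1/d}.$$
The case $k>d$ is symmetric, and polylogarithmic constants suffice when $k=d\ge2$. We deduce the exact exponent of the best error bound that Lipschitz constraints can guarantee for all zero-loss solutions. The exponent is positive if and only if $d/2<k<2d$, and it reaches the minimax value $1/d$ only at $k=d$. The main tool is a bi-Lipschitz matching theorem for samples from perforated cubes.

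## 1 Introduction

Bidirectional GANs (Donahue et al., 2017; Dumoulin et al., 2017) train a generator $g$ and an encoder $e$ so that $(g(Z),Z)$ and $(X,e(X))$ have the same law. Liu et al. (2021) began their finite-sample analysis and allowed the latent and data dimensions to differ. Their key step is a pair of ReLU networks that map the two training samples onto each other, so that the training loss vanishes. Chakraborty and Bartlett (2024) obtained rates in terms of intrinsic dimension, assuming that an exact Hölder generator–encoder pair exists.

These results leave three questions open.

(a) How regular can a zero-loss pair be? The matching in the known construction ignores the geometry of the samples.

(b) When does zero training loss, together with a regularity constraint, imply a small population error?

(c) What is the cost of choosing the wrong latent dimension?

In supervised learning, the analogue of (a) is answered by the law of robustness (Bubeck and Sellke, 2021). There the label of each input is prescribed. A BiGAN may use any of the $n!$ pairings, so (a) becomes a random matching problem.

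### 1.1 Contributions

We answer these questions for a uniform reference law and a target that is a bi-Lipschitz image of a uniform law.

1. We find the whole region of feasible Lipschitz constants, up to logarithms, for every $(k,d)\ne(1,1)$.
2. We find the best error exponent that such constraints guarantee for zero-loss solutions. It has four regimes and does not depend on the ambient dimension.
3. We prove that a uniform sample can be matched, with polylogarithmic distortion, to a sample that avoids thin gaps at many scales. This separates the small-scale geometry of a sample from its large-scale geometry, so that the dimension can be changed in each independently.

**Notation.** All distances and Lipschitz constants refer to the maximum norm $|\cdot|$. We write $\#A$ for cardinality and put $\lambda=\lceil\log n\rceil$. The letter $C$ denotes an absolute constant, and $a\lesssim b$ means $a\le\lambda^Cb$. The constant $c>0$ and those in $O(\cdot)$ may depend on the dimensions and the target law. Throughout, $n$ is large, and "w.h.p." means with probability tending to one. The Wasserstein distances are $W_1$ and $W_\infty$.

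## 2 Bidirectional generative learning

### 2.1 Interpolating estimators

Let $Z_1,\dots,Z_n\sim\nu$ and $X_1,\dots,X_n\sim\mu$ be independent, with empirical measures $\hat\nu_n$ and $\hat\mu_n$. For a symmetric discriminator class $\mathcal F$, the training loss is
$$\sup_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n f(g(Z_i),Z_i)-\frac1n\sum_{j=1}^n f(X_j,e(X_j)).$$
The population error is
$$\operatorname{err}(g,e)=W_1\big((g,I)_\#\nu,\ (I,e)_\#\mu\big).$$
Both laws will live on a unit cube, where $W_1$ equals the Dudley distance defined by 1-Lipschitz functions bounded by 1.

### 2.2 Assumptions

**Assumption 1.** The reference $\nu$ is uniform on $[0,1]^k$. The target $\mu$ is the image of the uniform law on $[0,1]^d$ under a bi-Lipschitz embedding into $[0,1]^D$. Moreover, $\max(k,d)\ge2$.

This covers positive Lipschitz densities on a cube, through the Knothe–Rosenblatt map, and their images on curved $d$-dimensional patches.

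**Assumption 2.** The class $\mathcal F$ distinguishes any two different finitely supported probability measures.

The bounded Lipschitz class has this property. By the Cramér–Wold theorem, so does any class containing all single ReLU units.

### 2.3 Generator and encoder classes

Let $\mathcal I_n(L,K)$ be the set of pairs of ReLU networks $g:[0,1]^k\to[0,1]^D$ and $e:[0,1]^D\to[0,1]^k$ with zero training loss, $\operatorname{Lip}g\le L$ and $\operatorname{Lip}e\le K$. An *$(L,K)$-matching* is a bijection $\pi$ with $\operatorname{Lip}\pi\le L$ and $\operatorname{Lip}\pi^{-1}\le K$.

**Lemma 2.1.** Almost surely, $\mathcal I_n(L,K)\ne\emptyset$ if and only if there is an $(L,K)$-matching from $\{Z_i\}$ to $\{X_j\}$. In that case, networks of width $O(1)$ and depth $O(n)$ suffice.

*Proof.* The loss vanishes exactly when $\{(g(Z_i),Z_i)\}=\{(X_j,e(X_j))\}$, that is, when $g$ and $e$ restrict to inverse bijections. Conversely, given $\pi$, use the McShane extension
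$$g_l(z)=\min\Big\{1,\ \min_i\big(\pi(Z_i)_l+L|z-Z_i|\big)\Big\},$$
and define $e$ in the same way. A running minimum implements these formulas with the stated size. ∎

## 3 Lipschitz thresholds and error bounds

Assumptions 1 and 2 are in force. We begin with equal dimensions.

**Theorem 3.1.** Let $k=d\ge2$. W.h.p. the set $\mathcal I_n(\lambda^{162},\lambda^{162})$ is nonempty, and every pair in it satisfies
$$\operatorname{err}(g,e)+\sup_{x\in\operatorname{supp}\mu}|g(e(x))-x|+\sup_z|e(g(z))-z|\ \lesssim\ n^{-1/d}.$$

Up to logarithms, this is the minimax $W_1$ rate for estimating a law on $[0,1]^d$ (Singh and Póczos, 2018).

Our main result concerns unequal dimensions. For $k<d$, define
$$\mathcal A_n=\big\{(L,K):\ L\ge n^{2/k-2/d},\ \ K\ge1,\ \ LK\ge n^{1/d}\big\}.$$
For $k>d$, exchange $(k,L)$ with $(d,K)$ in these inequalities.

**Theorem 3.2.** Let $k\ne d$. W.h.p. the following hold simultaneously for all $L,K>0$.

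1. If $(L,K)\in\mathcal A_n$, then $\mathcal I_n(\lambda^CL,\lambda^CK)\neq\emptyset$.
2. If $\mathcal I_n(L,K)\ne\emptyset$, then $(\lambda^CL,\lambda^CK)\in\mathcal A_n$.

In particular, for $k<d$ the least distortion $\operatorname{Lip}\pi\cdot\operatorname{Lip}\pi^{-1}$ of a bijection between the samples is $n^{\max\{2/k-2/d,\,1/d\}}$, up to logarithms.

To state the statistical consequence, define
$$\mathcal R_n=\inf_{(L,K):\ \mathcal I_n(L,K)\ne\emptyset}\ \ \sup_{(g,e)\in\mathcal I_n(2L,2K)}\operatorname{err}(g,e).$$
This is the best guarantee available for all zero-loss solutions when the Lipschitz constraints are tuned to within a factor of two. The tuning may depend on the samples and on $\mu$.

**Theorem 3.3.** Put $p=\min(k,d)$ and $q=\max(k,d)$. W.h.p. $n^{-\gamma}\lesssim\mathcal R_n\lesssim n^{-\gamma}$, where
$$\gamma=\begin{cases}1/d, & p=q,\\ 1/(2p), & 3q/4\le p<q,\\ 2/q-1/p, & q/2<p<3q/4,\\ 0,& p\le q/2.\end{cases}$$

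For large $d$, missing the intrinsic dimension by one therefore roughly halves the exponent. Missing it by a factor of two removes every polynomial guarantee.

## 4 Approximation and stochastic errors

### 4.1 Decomposition of the estimation error

At zero training loss only the two sampling errors remain. Each is amplified by a Lipschitz constant, and this amplification can occur.

**Lemma 4.1.** (a) Every $(g,e)\in\mathcal I_n(L,K)$ satisfies
$$\operatorname{err}(g,e)\le\max(1,L)\,W_1(\hat\nu_n,\nu)+\max(1,K)\,W_1(\hat\mu_n,\mu).$$
(b) If $\mathcal I_n(L,K)\neq\emptyset$, then some pair in $\mathcal I_n(2L,2K)$ has
$$\operatorname{err}(g,e)\ge c\min\{1,\ Ln^{-1/k}+Kn^{-1/d}\}.$$

*Proof.* Part (a) is the triangle inequality through $(g,I)_\#\hat\nu_n=(I,e)_\#\hat\mu_n$.

For (b), take $(g,e)\in\mathcal I_n(L,K)$ and put $\delta(z)=\min_i|z-Z_i|$. By a volume bound, $\delta\ge cn^{-1/k}$ on a set of $\nu$-measure at least $1/2$. Form $g^\pm$ by adding $\pm L\delta$ to the first coordinate of $g$ and clipping to $[0,1]$. Both pairs $(g^\pm,e)$ lie in $\mathcal I_n(2L,2K)$, and $g_1^+-g_1^-\ge\min(1,L\delta)$. Testing with $f(x,z)=x_1$ shows that one of them has error at least $c\min(1,Ln^{-1/k})$. The same argument applied to $e$ gives the other term. ∎

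We use the following bound of Leighton and Shor (1989) and Shor and Yukich (1991), as stated in García Trillos and Slepčev (2015, Theorem 1.1). For $m\ge2$, the empirical measure $\hat u_n$ of $n$ points from the uniform law $u$ on $[0,1]^m$ satisfies, w.h.p.,
$$W_\infty(\hat u_n,u)=O\big(\lambda^{3/4}n^{-1/m}\big).\tag{4.1}$$
Also, for $m\ge1$, the smallest distance $\Delta$ between these points satisfies, w.h.p.,
$$\lambda^{-1}n^{-2/m}\le\Delta\le\lambda n^{-2/m}.\tag{4.2}$$
The left inequality is a union bound. The right one is the birthday bound for a partition into $o(n^2)$ equal cubes.

### 4.2 Matching within one dimension

Call a law on $[0,1]^d$ *admissible* if:

- it has a density $f\le2$;
- the set $\{f<1\}$ occupies at most a fraction $\lambda^{-2}$ of every axis-parallel subcube of side $n^{-1/d}$;
- its $W_\infty$ distance from the uniform law is at most $n^{-1/d}$.

The density may vanish on many thin gaps.

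**Theorem 4.2.** For $d\ge2$ there is a family $\mathcal T_{n,d}$ of $n$-point subsets of $[0,1]^d$ such that:

1. any two members have a $(\lambda^{161},\lambda^{161})$-matching;
2. an i.i.d. sample from an admissible law is a member w.h.p., uniformly over such laws.

The proof is in Appendices A–D. Matching nearby points does not work, because a very close pair must go to one of the few comparably close pairs in the other sample, usually far away. We match such rare configurations first and carry the surrounding points along by a volume-preserving deformation. The remaining points can then be matched locally.

### 4.3 Changing the dimension

We first treat large scales. Write $v_{[k]}$ for the first $k$ coordinates of $v$.

**Lemma 4.3.** Let $k<d$ and $(L,K)\in\mathcal A_n$. There are an $O(L)$-Lipschitz map $G:[0,1]^k\to[0,1]^d$ and a coupling $(U,V)$ of the two uniform laws such that, almost surely,
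$$|V-G(U)|\le2Ln^{-1/k},\qquad |U-V_{[k]}|\le Kn^{-1/d}.$$

*Proof.* If $d\ge2k$, then $L\ge n^{1/k}$, and we take $G=0$ and $U=V_{[k]}$. Otherwise put
$$b=\lfloor k/(d-k)\rfloor,\qquad T=\lceil n^{1/(db)}\rceil.$$
Since $b\ge k/(2(d-k))$, we have $T\le 2n^{2/k-2/d}\le2L$.

Divide $[0,1]$ into $\lceil L\rceil$ equal blocks. Divide each block into laps numbered $0,\dots,2T$, all of equal length except that the first and last are half as long. Let $\zeta$ map each lap linearly onto its block, increasing on even laps and decreasing on odd ones. Let $\varphi$ be continuous, linear on each lap, and increase by $1/(2T)$ across each lap. Both functions are $O(L)$-Lipschitz, and $\zeta$ preserves Lebesgue measure.

Let $U$ be uniform and condition on $\zeta(U_1),\dots,\zeta(U_k)$. The coordinates of $U$ remain independent. The odd laps give $T$ equally likely values of $\varphi(U_i)$, spaced by $1/T$. The even laps do the same modulo 1, because the two half-length laps give the same value. Hence the conditional law of $\varphi(U_i)$ modulo 1 is invariant under translation by $1/T$.

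For $1\le l\le d-k$, put
$$\Theta_l(u)=\sum_{a=0}^{b-1}T^{-a}\varphi\big(u_{(l-1)b+a+1}\big).$$
Consider an integer frequency $T^am$ with $0\le a<b$ and $T\nmid m$. The conditional Fourier coefficient of $\Theta_l(U)$ at this frequency is zero, because its $a$-th factor is zero. Adding independent variables $\omega_l$, uniform on $[0,T^{-b}]$, removes the remaining nonzero frequencies. Thus the variables $\Theta_l(U)+\omega_l$ are conditionally independent and uniform modulo 1.

With $\tau(t)=2\operatorname{dist}(t,\mathbb Z)$, define
$$G(u)=\big((\zeta(u_i))_i,\ (\tau(\Theta_l(u)))_l\big),\qquad V=\big((\zeta(U_i))_i,\ (\tau(\Theta_l(U)+\omega_l))_l\big).$$
Then $V$ is uniform and $G$ is $O(L)$-Lipschitz. Finally, $|V-G(U)|\le2n^{-1/d}\le2Ln^{-1/k}$ and $|U-V_{[k]}|\le1/L\le Kn^{-1/d}$. ∎

At small scales we change the dimension by regrouping binary digits. This operation is discontinuous, but the gaps allowed in Theorem 4.2 keep the sample away from its discontinuities.

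**Lemma 4.4.** Let $2\le k<d$ and $(L,K)\in\mathcal A_n$. Some member of $\mathcal T_{n,k}$ has a $(\lambda^6L,\lambda^6K)$-matching to some member of $\mathcal T_{n,d}$.

*Proof.* **Cells.** Let $t$ be the least multiple of $kd$ with $2^t\ge n$. Partition each of the two cubes into $2^t$ equal cubic cells, identified with their lower corners. After scaling, the coupling of Lemma 4.3 gives a doubly stochastic matrix on pairs of cells. By Birkhoff's theorem its support contains a bijection $\beta$. This bijection satisfies
$$|\beta(z)-G(z)|=O(L2^{-t/k}),\qquad |z-\beta(z)_{[k]}|=O(K2^{-t/d}).$$
Distinct corners are at least $2^{-t/k}$ apart in the first cube and $2^{-t/d}$ apart in the second. Hence $\beta$ is an $(O(L),O(K))$-matching.

**Gaps.** Put $\epsilon=\lambda^{-4}$ and $\kappa=1-(2t+1)\epsilon$, and define
$$S(u)=\kappa u+\epsilon\sum_{a=1}^{2t}2^{-a}\lfloor2^au\rfloor\ \in[0,1-\epsilon],\qquad u\in[0,1).$$
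The map $S$ pushes the uniform law to a law with density $1/\kappa$ on a set of measure $\kappa=1-O(\lambda^{-3})$. If $u$ and $u'$ first differ in binary digit $a\le2t$, then $|S(u)-S(u')|\ge\epsilon2^{-a}$. If they agree before digit $a$, then $|S(u)-S(u')|\le2^{1-a}$.

Choose a uniform corner $z$ and an independent sequence of fair bits. Deal the bits cyclically to $k$ coordinates to form $u\in[0,1)^k$. Deal the same bits cyclically to $d$ coordinates to form $v\in[0,1)^d$. Applying $S$ coordinatewise, put
$$Z'=z+2^{-t/k}S(u),\qquad X'=\beta(z)+2^{-t/d}S(v).$$
Both marginal laws are admissible, and neither depends on $(L,K)$.

**Distances.** Take $n$ independent copies $(Z_i',X_i')$. W.h.p. the two samples belong to $\mathcal T_{n,k}$ and $\mathcal T_{n,d}$. By a union bound, w.h.p. any two copies with the same corner first differ at a bit $m$ with $2^m\le\lambda2^t$. Fix such a realization.

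For points in different cells, the distance is between $\epsilon$ and $2$ times the distance of the corners. The required bounds then follow from those for $\beta$. For points in the same cell, the ratio $|X_i'-X_j'|/|Z_i'-Z_j'|$ is within a factor $4/\epsilon$ of $2^{(t+m)(1/k-1/d)}$. This number lies between $1$ and $O(\lambda n^{2/k-2/d})$. Since $L\ge n^{2/k-2/d}$ and $K\ge1$, the lemma follows. ∎

## 5 Related work

Liu et al. (2021) state a bound of order $n^{-1/(d+k)}$, up to logarithms, for suitably chosen BiGAN parameters. Theorem 3.2 gives the optimal regularity in their interpolation result, Theorem 4.3. Chakraborty and Bartlett (2024) obtain the same form of rate with an intrinsic dimension, for networks of controlled size. Arora et al. (2017) show that a small objective can coexist with meaningless codes when the discriminator has limited capacity. Our lower bounds hold with a perfect discriminator. Luzi et al. (2021) study interpolation and double descent in GANs, with theory for linear models.

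Classical random matching theory minimizes displacement (Ajtai et al., 1984; Leighton and Shor, 1989; Shor and Yukich, 1991). Basu and Sly (2014) construct rough isometries between Poisson processes on the line. Dymond (2020) gives logarithmic Lipschitz bounds for mapping random lattice sets onto a grid. Very close pairs cause no difficulty in either setting.

The closest work in subject is the preprint of Benjamini, Braverman, Tzalik and Zakharov (2026) on minimum-distortion matching of random point sets. We could not consult its full text. We therefore claim no priority for the case of Theorem 4.2 in which both samples are uniform. Our proof does not use that preprint, and Lemma 4.4 needs the perforated case.

Several techniques are borrowed. Treating rare defects scale by scale is in the spirit of Basu and Sly. Closures and clean extensions go back to Shelah and Spencer (1988). Our second-moment condition is a form of spreadness (Frankston et al., 2021). McMullen (1998) rounds transports to bijections by a matching argument. Bailey and Telgarsky (2018) raise dimension with sawtooth maps, and Kvalheim and Sontag (2024) apply the Borsuk–Ulam theorem to autoencoders.

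## 6 Conclusion

Networks can interpolate two samples of any dimensions, but they can do so with polylogarithmic Lipschitz constants only when the dimensions agree. Theorem 3.2 gives the exact polynomial cost of a mismatch, and Theorem 3.3 gives its effect on generalization.

The lower bound in Theorem 3.3 concerns the worst zero-loss solution. A particular algorithm, or an estimator that does not interpolate, may do better. We have not optimized the logarithmic factors or given an efficient algorithm. Gaussian references and the case $k=d=1$ are not covered.

# Appendix

Appendices A–D prove Theorem 4.2. There $d\ge2$, and the letter $e$ denotes an edge. Appendix E proves Theorems 3.1–3.3.

## A Notation and preliminaries

Rescale the cube to $Q=[0,N]^d$, where $N=n^{1/d}$. An admissible sample then has intensity $f\le2$, and $\{f<1\}$ has volume at most $\lambda^{-2}$ in every unit subcube. Put
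$$\Lambda=\lambda^{20},\qquad s_j=\Lambda^j,\qquad r=\Lambda^{-7},\qquad \psi(t)=\max\{\min(t/r,1),\ t/\Lambda\}.$$
The function $\psi$ is nondecreasing and equals 1 on $[r,\Lambda]$. It satisfies $\psi(t)\le t/r$ and $\psi(\lambda t)\le\lambda\psi(t)$.

Let $t_i(x)=\min(x_i,N-x_i)$. For a finite set $A\subset Q$, a number $R\ge1$ and a coordinate $i$, give the complete graph on $A\cup\{*\}$ the edge lengths
$$|ab|=|a-b|,\qquad |a*|=\min\{R,\ \max(1,t_i(a))\}.$$
Define
$$w_i(A,R)=\min_{T}\prod_{e\in T}\psi(|e|),\qquad w(A,R)=\prod_{i=1}^dw_i(A,R),$$
where $T$ ranges over spanning trees and $w(\emptyset,R)=1$. Informally, a small value of $w(A,R)$ indicates that partners for $A$ are hard to find within distance $R$.

A minimum spanning tree attains $w_i$. It has the standard property that
$$\text{every edge on its path from $u$ to $v$ has length at most }|uv|.\tag{A.1}$$
Taking $v=*$ shows that all its edges have length at most $R$.

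Call a set *$R$-connected* if it is connected by steps of length at most $R$. No tree edge joins two different $R$-connected components $A'$ of $A$, so
$$w(A,R)\ge\prod_{A'}w(A',R).\tag{A.2}$$

A nonempty set is *paired* if each of its points is within $r$ of another of its points. We define *cores* of levels $1,\dots,\lambda$, each with a *range* $\rho_j$.

- A 1-core is a single point, and $\rho_1=r$.
- For $j\ge2$, a $j$-core is a paired, $1/n$-separated, $s_{j-2}$-connected set $B$ with $\#B\le\lambda$ and $w(B,s_{j-2})\le1$. Its range is $\rho_j=s_j$.

A *chain* is a sequence of disjoint cores with specified levels. The first has level at least 2, and each later one is within its own range of the union of its predecessors.

**Lemma A.1.** Fix $y\in Q$, a level $j$ and an integer $q$. The ordered $q$-tuples that form a $j$-core at distance at most $\Lambda\rho_j$ from $y$ have Lebesgue measure at most $(2\Lambda)^{-q}$.

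*Proof.* For $j=1$ the measure is at most $(2\Lambda r)^d$. Let $j\ge2$. Every point of such a core $B$ is within $2s_{j+1}$ of $y$, and $1\le\prod_i w_i(B,s_{j-2})^{-1}$.

Fix $i$ and a minimum spanning tree. Call an edge short if its length is at most $r$. By (A.1), every point of $B$ meets a short edge, so at least $q/2$ of the $q$ edges are short. We bound $1/\psi(|e|)$ by a function of the $i$-th coordinates only.

| Edge | Bound on $1/\psi(\lvert e\rvert)$ | Integral at most |
|---|---|---|
| short $ab$, with $u=a_i-b_i$ | $r\,\mathbf 1\{\lvert u\rvert\le r\}/\max(\lvert u\rvert,1/n)$ | $4\lambda r$ |
| other $ab$, with $\lvert u\rvert\le N$ | $1/\max(1,\lvert u\rvert/\Lambda)$ | $5\Lambda^4$ |
| $a*$, with $\lvert a_i-y_i\rvert\le2s_{j+1}$ | $\Lambda/s_{j-2}+1/\max(1,t_i(a)/\Lambda)$ | $5\Lambda^4$ |

Sum the product of these bounds over all trees and all choices of at least $q/2$ short edges. There are at most $(q+1)^{q-1}2^q\le(4\lambda)^q$ terms. Integrating from the leaves, the sum has integral at most
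$$(4\lambda)^q(20\lambda r\Lambda^4)^{q/2}\le(2\Lambda)^{-q}.$$
Different values of $i$ involve different variables, so these integrals multiply. ∎

For an admissible sample, and for a Poisson process of intensity $f$, the expected number of tuples of distinct points in a set $E\subset Q^q$ is at most $2^q\operatorname{vol}E$. Summing Lemma A.1 over $j$ and $q$ gives, in both cases,
$$\mathbb P(\text{for some $j$, a $j$-core is within $\Lambda\rho_j$ of }y)\le2\lambda/\Lambda.\tag{A.3}$$

## B Typical sets

For $2\le j\le\lambda$, a *$j$-pattern* consists of:

- an index set $A$ of size at most $\lambda$ and base points $p_a\in Q\cap n^{-1}\mathbb Z^d$;
- trees $T_1,\dots,T_d$ on $A\cup\{*\}$, whose edge sets are regarded as disjoint;
- positive widths $h_e\in n^{-1}\mathbb Z$ with $h_e\le2\lambda^3s_{j-1}$, and with $h_e\ge1$ for edges at $*$;
- a coordinate $i_0$.

Let $T_i(a)$ be the path from $a$ to $*$ in $T_i$. The *copies* of the pattern are the tuples $(y_a)_{a\in A}$ given by
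$$y_{a,i}=p_{a,i}+\sum_{e\in T_i(a)}\xi_e+\sigma\mathbf 1\{i=i_0\},\qquad \xi_e\in[0,h_e],\quad \sigma\in\lambda^5s_{j-1}\{0,1,\dots,\lambda^5\}.\tag{B.1}$$
We require two further properties of a pattern.

**(P1)** All copies lie in $Q$.

**(P2)** For fixed $\sigma$, independent uniform $\xi_e$ and every nonempty $S\subset A$, the density of $(y_a)_{a\in S}$ is at most $\lambda^{-3\#S}$.

A copy is *clean in $Y$* if it consists of distinct points of $Y$, and no core of level below $j$ made of other points of $Y$ comes within its range of the copy.

An $n$-point set $Y\subset Q$ is *typical* if it has the following properties.

**(T1)** It is $1/n$-separated, and its empirical measure is within $W_\infty$ distance $\lambda$ of the uniform law on $Q$.

**(T2)** For every $j$, no $j$-core in $Y$ is within $\Lambda\rho_j$ of a vertex of $Q$.

**(T3)** Every chain in $Y$ has at most $\lambda$ points.

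**(T4)** Every pattern has a clean copy in $Y$.

We take $\mathcal T_{n,d}$ to be the family of typical sets, scaled back to the unit cube.

**Lemma B.1.** An admissible sample is typical w.h.p., uniformly over admissible laws.

*Proof.* The expected number of pairs at distance below $1/n$ is $O(n^{1-d})$. The rest of (T1) follows from (4.1), since the sample can be coupled to a uniform sample by moving each point at most 1. Property (T2) follows from (A.3).

If (T3) fails, some initial part of a chain has $q\in(\lambda,2\lambda]$ points. There are at most $2^q$ choices for the sizes of its cores and $\lambda$ choices for each level. The first core is within distance 1 of one of $O(n)$ fixed points. Each later core is within range of one of at most $2\lambda$ earlier points. Successive applications of Lemma A.1 bound the expected number of these chains by
$$O(n)\sum_{q>\lambda}(4\lambda^2/\Lambda)^q=o(1).$$

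For (T4), first let $Y$ be a Poisson process of intensity $f$. Fix a pattern and a shift $\sigma$. Let $\mathcal P$ be the set of copies with this shift, and let $v$ be its volume. Uniform $\xi_e$ give the uniform law on $\mathcal P$. Put
$$W=\sum_{y\in\mathcal P\text{ clean in }Y}\ \prod_{a\in A}\frac{\mathbf 1\{f(y_a)\ge1\}}{f(y_a)}.$$

Given the variables $\xi_e$ on edges not at $*$, each $y_a$ is uniform in a box inside $Q$ with sides at least 1. Hence $f(y_a)<1$ on at most a fraction $2^d\lambda^{-2}$ of $\mathcal P$. The Mecke formula and (A.3) give
$$\mathbb EW\ge v(1-2^d/\lambda)(1-2\lambda^2/\Lambda)\ge v/2.$$

For the second moment, drop the cleanliness condition. Two tuples can share $s$ points in at most $\lambda^{2s}$ ways. In the Mecke formula, each unshared point contributes a factor at most 1, and each shared point contributes $\mathbf 1\{f\ge1\}/f\le1$. By (P2),
$$\mathbb EW^2\le v^2\Big(1+\sum_{s\ge1}\lambda^{2s}\lambda^{-3s}\Big)\le2v^2.$$
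Therefore $\mathbb P(W>0)\ge1/8$.

This event depends only on the points within $3\lambda^4s_{j-1}$ of the shifted base points. For a given shift, each ordered pair of base points makes these regions overlap for at most one choice of a second shift. So each shift conflicts with at most $\lambda^2$ shifts, and we can select $\lambda^3$ shifts with disjoint regions. The pattern thus has no clean copy with probability at most $(7/8)^{\lambda^3}$.

There are $\exp(O(\lambda^2))$ patterns, since (P1) forces $h_e\le N$. Conditioning on $\#Y=n$ multiplies probabilities by $O(\sqrt n)$. A union bound proves (T4). ∎

## C Matching one group

A *deformation* is a volume-preserving diffeomorphism of $Q$ that maps each face to itself.

**Lemma C.1.** Let $P\subset Q$ have at most $\lambda$ points. Suppose that $t_i\ge\rho$ on $P$, that $3\lambda\rho\le N$, and that $|\xi|\le\lambda^{-6}\rho$. There is a deformation that translates $P$ by $\xi$ in coordinate $i$ and is supported in the $\rho$-neighborhood of $P$. Its derivative and that of its inverse have norm at most $\exp(\lambda^{-4})$.

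*Proof.* Mollify an indicator to obtain a function $\chi$ that equals 1 within $\rho/4$ of $P$ and vanishes beyond $3\rho/4$. Its first two derivatives are $O(\rho^{-1})$ and $O(\rho^{-2})$.

Choose a coordinate $l\ne i$. Each component $\Omega$ of the open $\rho$-neighborhood of $P$ in $\mathbb R^d$ has diameter at most $2\lambda\rho<N$. If $\Omega$ meets the hyperplane $x_l=0$ or $x_l=N$, let $c_\Omega$ be that value. Otherwise let $c_\Omega$ be any value of $x_l$ on $\Omega$. On $\Omega$ put
$$H=\xi(x_l-c_\Omega)\chi,\qquad v_i=\partial_lH,\qquad v_l=-\partial_iH.$$
Let the other components of $v$ vanish, and let $v=0$ elsewhere.

This vector field is divergence free and tangent to every face. Within $\rho/4$ of $P$ it equals the required translation vector. Also $\|Dv\|=O(\lambda|\xi|/\rho)\le\lambda^{-4}$. Its time-one flow is the required deformation. ∎

**Lemma C.2.** Let $Y$ be typical, and let $\Phi$ be a deformation with $\operatorname{Lip}\Phi^{\pm1}\le2$. Let $j\ge2$ satisfy $s_{j+1}\le N$. Let $A\subset Q$ be $1/n$-separated with $\#A\le\lambda$, and suppose that:

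(a) $w(S,s_j)\ge1$ for every paired $S\subset A$;

(b) $t_{i_0}\ge s_j$ on $A$ for some $i_0$.

Then there are a clean copy $(y_a)_{a\in A}$ of a $j$-pattern in $Y$ and a deformation $\Psi$ such that:

1. if $|a-b|\le r$ or $|y_a-y_b|\le r$, then $|a-b|\le|y_a-y_b|\le\Lambda^8|a-b|$;
2. $|y_a-\Phi(a)|\le s_j/16$ and $|y_a-\Psi\Phi(a)|\le2\lambda^9$;
3. $\Psi$ is supported in the open $s_j/8$-neighborhood of $\Phi(A)$, and $\|D\Psi^{\pm1}\|\le1+\lambda^{-2}$.

*Proof.* **The pattern.** Call the $r$-connected components of $A$ clusters, and choose a point $u$ in each. Starting from $\Phi(u)$, consider $\lambda$ successive steps of length $3\lambda^7$ along a diagonal that points inward in every coordinate. Choose one of the resulting positions as a site $\hat u$, keeping the sites at least $\lambda^7$ apart. This is possible because each earlier site excludes at most one position.

Put $M=\lambda^5/r$. For $a$ in the cluster of $u$, obtain $p_a$ by rounding $\hat u+M(a-u)$ to $n^{-1}\mathbb Z^d$. We have $M|a-u|\le\lambda^6$. Since $\Phi$ preserves faces, we also have $t_i(\Phi(a))\ge t_i(a)/2$. Hence
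$$|p_a-\Phi(a)|\le\lambda^9,\qquad t_i(p_a)\ge\max\{\lambda^7,\ t_i(a)/2-\lambda^9\}.\tag{C.1}$$

Let $T_i$ be a minimum spanning tree for $w_i(A,s_j)$. Round $\lambda^3\psi(|e|)$ up to a multiple of $1/n$ to obtain $h_e$. Then $h_e\le2\lambda^3\psi(|e|)\le2\lambda^3s_{j-1}$, and $h_e\ge1$ for edges at $*$.

**Property (P1).** By (A.1), the sum in (B.1) is at most $2\lambda^4\max(1,t_i(a)/\Lambda)$. By (b), $\sigma\le\lambda^{-10}s_j\le\lambda^{-10}t_{i_0}(a)$. Comparing with (C.1) shows that all copies lie in $Q$.

**Property (P2).** Insert the edges of $T_i$ in a fixed order of nondecreasing length. For $S\subset A$, let $E_i(S)$ be the set of edges that, when inserted, join two components that both meet $S\cup\{*\}$. There are $\#S$ such edges. Removing them from $T_i$ leaves exactly one element of $S\cup\{*\}$ in each component.

Given the other variables, the map from $(\xi_e)_{e\in E_i(S)}$ to $(y_{a,i})_{a\in S}$ is therefore triangular with unit diagonal. So the density in (P2) is at most
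$$\prod_{i=1}^d\ \prod_{e\in E_i(S)}h_e^{-1}.\tag{C.2}$$

For $e\in E_i(S)$, choose an element of $S\cup\{*\}$ in each of the two components it joins, choosing $*$ whenever possible. The tree path between these elements has at most $\lambda$ edges, each of length at most $|e|$. It can contain $*$ only as an endpoint. Since $a\mapsto|a*|$ is 1-Lipschitz, the direct edge between the chosen elements has length at most $\lambda|e|$. These direct edges form a spanning tree on $S\cup\{*\}$.

Let $S'$ consist of the points of $S$ that are within $r$ of another point of $S$. It is paired or empty, and $E_i(S')\subset E_i(S)$. The preceding paragraph, applied to $S'$, gives
$$\prod_{e\in E_i(S')}\lambda\psi(|e|)\ge w_i(S',s_j).$$
For $e\in E_i(S)\setminus E_i(S')$, one of the chosen elements lies in $S\setminus S'$. Its direct edge is longer than $r$, so $\lambda\psi(|e|)\ge1$. By (a), the product (C.2) is at most $\lambda^{-2d\#S}\le\lambda^{-3\#S}$.

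We have defined a $j$-pattern. By (T4) it has a clean copy $(y_a)$, with parameters $\xi_e$ and $\sigma$.

**Close pairs.** By (A.1),
$$|(y_a-y_b)-(p_a-p_b)|\le2\lambda^4\psi(|a-b|).$$
Within a cluster, it follows that $M/2\le|y_a-y_b|/|a-b|\le2M\le\Lambda^8$. For different clusters, it follows that $|y_a-y_b|>1$: use the separation of the sites when $|a-b|\le\Lambda$, and (C.1) otherwise. This proves conclusion 1.

**The deformation.** Place each label $a$ at $\Phi(a)$. Process the edges of all the trees with $|e|>\Lambda$ in nondecreasing order of length. For $e\in T_i$, let $A_e$ be the set of labels that $e$ separates from $*$. By (A.1), $A_e$ is at distance at least $|e|$ from $A\setminus A_e$, and $t_i\ge|e|$ on $A_e$.

Before $e$ is processed, each label has moved at most $2\lambda^4|e|/\Lambda$. So both distances are at least $|e|/4$ for the current positions. Lemma C.1, with $\rho=|e|/16$, moves the labels in $A_e$ by $\xi_e$ in coordinate $i$ and fixes the others. After the last edge, apply Lemma C.1 with $\rho=s_j/16$ to move all labels by $\sigma$ in coordinate $i_0$.

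Let $\Psi$ be the composition of these deformations. There are at most $d\lambda+1$ of them. Each is supported within $s_j/16$ of the current positions, which are within $2\lambda^4s_{j-1}$ of $\Phi(A)$. This proves conclusion 3.

The unprocessed edges contribute at most $2\lambda^4$ to each coordinate in (B.1). Together with (C.1), this gives $|y_a-\Psi\Phi(a)|\le2\lambda^9$. Finally,
$$|y_a-\Phi(a)|\le\lambda^9+2\lambda^4s_{j-1}+\lambda^{-10}s_j\le s_j/16.\qquad∎$$

## D Proof of Theorem 4.2

Part 2 is Lemma B.1. For part 1, let $X$ and $Y$ be typical. We build a partial bijection $\pi$ and a deformation $\Phi$, starting from the empty bijection and the identity. We maintain two properties.

**(I1)** $\operatorname{Lip}\Phi^{\pm1}\le2$.

**(I2)** Every matched pair $(x,y)$ has $|y-\Phi(x)|\le\lambda^{10}$ and $|x-\Phi^{-1}(y)|\le\lambda^{10}$.

### D.1 Matching the rare configurations

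Run through the levels $j=\lambda-2,\lambda-3,\dots,2$. We describe an even level. At an odd level, exchange $X$ with $Y$ and $\Phi$ with $\Phi^{-1}$.

While the unmatched points of $X$ contain a $j$-core, do the following.

1. Extend that core to a maximal chain of unmatched cores of levels at most $j$. Let $A$ be its union.
2. Apply Lemma C.2, set $\pi(a)=y_a$, and replace $\Phi$ by $\Psi\Phi$.

We call $A$ and $\{y_a\}$ *groups*. We now check that the step is valid.

**The hypotheses of Lemma C.2 hold.** By (T3), $\#A\le\lambda$, and so $\operatorname{diam}A\le\lambda s_j$. By (T2), a point of the first core has $t_{i_0}>s_{j+1}$ for some $i_0$. This gives both $s_{j+1}\le N$ and hypothesis (b).

No unmatched $(j+2)$-core remains in $X$. Either these cores were exhausted at level $j+2$, or $j+2\ge\lambda-1$ and (T2) excludes them because $s_\lambda>N$. Thus every $s_j$-connected component of a paired subset of $A$ has $w(\cdot,s_j)>1$. Now (A.2) gives hypothesis (a).

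**The set $A$ is far from earlier groups.** An earlier group in $X$ is either a maximal chain from a level at least $j$, or a clean copy from an odd level, which is then strictly above $j$. By maximality or cleanliness, each currently unmatched $j$-core is farther than $s_j$ from that group.

Every point of $A$ is connected to a $j$-core of its chain by at most $\lambda$ steps of length at most $s_{j-1}$. Therefore
$$\operatorname{dist}(A,\ \text{earlier groups in }X)\ge s_j/2.\tag{D.1}$$

**The new partners are unused, and (I2) persists.** By (D.1), (I1) and (I2), the set $\Phi(A)$ is at distance at least $s_j/4-\lambda^{10}$ from both $y$ and $\Phi(x)$, for every earlier matched pair $(x,y)$. So $\Psi$ fixes all these points. The new points $y_a$ are at distance at least $s_j/8$ from the earlier groups in $Y$. For the new pairs, (I2) follows from conclusion 2 and (I1).

**Property (I1) persists.** The step changes $\Phi$ only inside the open $s_j/4$-neighborhood of $A$. By (D.1), these neighborhoods are disjoint within one level. Each level therefore multiplies $\sup\|D\Phi^{\pm1}\|$ by at most $1+\lambda^{-2}$. Since $(1+\lambda^{-2})^\lambda\le2$ and $Q$ is convex, (I1) holds throughout.

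At the end, distinct groups on either side are at least $\Lambda^2/8$ apart. Two points at distance at most $r$ form both a 2-core and a 3-core, so at least one of them has been matched. When a group is created, no unmatched point remains within $r$ of it, by maximality or cleanliness at level 1. Hence every pair at distance at most $r$, in $X$ or in $Y$, lies in a single group.

### D.2 Matching the remaining points

The map $\Phi$ preserves volume. By (T1) and (I1), the empirical measures of $\Phi(X)$ and $Y$ are therefore within $W_\infty$ distance $3\lambda$. Birkhoff's theorem gives a bijection $\beta:X\to Y$ with $|\beta(x)-\Phi(x)|\le3\lambda$.

For an unmatched point $x_0$, put $x_{m+1}=\pi^{-1}(\beta(x_m))$ for as long as $\beta(x_m)$ belongs to a group. These alternating paths are disjoint and end at distinct unmatched points of $Y$. Sending each $x_0$ to the end of its path extends $\pi$ to a bijection.

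Along a path, $|\Phi(x_{m+1})-\Phi(x_m)|\le\lambda^{10}+3\lambda$. So $x_1,x_2,\dots$ all lie in one group, and there are at most $\lambda$ of them. It follows that
$$|\pi(x)-\Phi(x)|\le\Lambda/4\qquad\text{for all }x\in X.$$

If $|x-x'|>r$, then
$$|\pi(x)-\pi(x')|\le2|x-x'|+\Lambda/2\le2\Lambda^8|x-x'|.$$
If $|\pi(x)-\pi(x')|>r$, then
$$|x-x'|\le2|\pi(x)-\pi(x')|+\Lambda\le2\Lambda^8|\pi(x)-\pi(x')|.$$
Pairs at distance at most $r$ lie in one group and are covered by conclusion 1 of Lemma C.2. Thus $\operatorname{Lip}\pi^{\pm1}\le2\Lambda^8\le\lambda^{161}$. ∎

## E Proofs of Theorems 3.1–3.3

The embedding in Assumption 1 changes distances by a constant factor. When constructing or excluding matchings, we may therefore take the data to be uniform on $[0,1]^d$.

### E.1 Proof of Theorem 3.1

Existence follows from Theorem 4.2 and Lemma 2.1. Lemma 4.1(a) and (4.1) bound $\operatorname{err}(g,e)$.

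By (4.1), every $x\in\operatorname{supp}\mu$ is within $\lambda n^{-1/d}$ of some $X_j$. Since $g(e(X_j))=X_j$,
$$|g(e(x))-x|\le(1+\operatorname{Lip}g\cdot\operatorname{Lip}e)\,\lambda n^{-1/d}.$$
The same argument applies to $e\circ g$. ∎

### E.2 Proof of Theorem 3.2

By Lemma 2.1 and symmetry, we may assume $k<d$.

**Sufficiency for $k\ge2$.** W.h.p. the two samples belong to $\mathcal T_{n,k}$ and $\mathcal T_{n,d}$. On this event, for any $(L,K)\in\mathcal A_n$, compose the matching of Lemma 4.4 with a matching from Theorem 4.2 on each side.

**Sufficiency for $k=1$.** Put $m=\lceil n^{2/d}\rceil$. Order the $m^d$ cells of side $1/m$ in $[0,1]^d$ along a snake path, so that consecutive cells are adjacent and the first coordinate is nondecreasing. Independently choose $X_i'$ uniformly in cell number $\lceil m^dZ_i\rceil$. Then $\{X_i'\}$ is a uniform sample, and
$$|X_i'-X_j'|\le m^{d-1}|Z_i-Z_j|+2/m,\qquad |Z_i-Z_j|\le|X_i'-X_j'|+2/m.$$
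By (4.2), w.h.p. the map $Z_i\mapsto X_i'$ is an $(O(\lambda n^{2-2/d}),O(\lambda))$-matching. Compose it with the matching from $\{X_i'\}$ to $\{X_j\}$ given by Theorem 4.2.

**Necessity.** Suppose that an $(L,K)$-matching exists. W.h.p. both samples have diameter in $[1/2,1]$, so $L,K\ge1/2$. Applying (4.2) to the closest latent pair and its image gives $L\ge\lambda^{-2}n^{2/k-2/d}$.

Extend the inverse matching to a $K$-Lipschitz map $e:[0,1]^d\to\mathbb R^k$. Since $k\le d-1$, the Borsuk–Ulam theorem gives two opposite boundary points $x,x'$ with $e(x)=e(x')$ and $|x-x'|=1$. By (4.1), there are data points $X_i$ and $X_j$ within $\delta=\lambda n^{-1/d}$ of $x$ and $x'$. Then
$$1-2\delta\le|X_i-X_j|\le L\,|e(X_i)-e(X_j)|\le2LK\delta.$$
Hence $LK\ge n^{1/d}/(4\lambda)$. ∎

### E.3 Proof of Theorem 3.3

For $k=d$, combine Theorem 3.1 with Lemma 4.1(b) and the diameter bound $L,K\ge c$.

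Let $k<d$; the case $k>d$ is symmetric. On $\mathcal A_n$ we have
$$Ln^{-1/k}\ge n^{1/k-2/d},\qquad (Ln^{-1/k})(Kn^{-1/d})\ge n^{-1/k}.$$
Theorem 3.2(2) and Lemma 4.1(b) therefore give
$$\mathcal R_n\gtrsim\min\Big\{1,\ \max\big(n^{1/k-2/d},\ n^{-1/(2k)}\big)\Big\}=n^{-\gamma}.$$

If $k\le d/2$, the matching upper bound is $\operatorname{err}\le1$. If $k>d/2$, then $k\ge2$, and the pair
$$L=\max\big(n^{2/k-2/d},\ n^{1/(2k)}\big),\qquad K=n^{1/d-1/(2k)}$$
belongs to $\mathcal A_n$. Theorem 3.2(1), Lemma 4.1(a) and (4.1) then give
$$\mathcal R_n\lesssim Ln^{-1/k}+Kn^{-1/d}\le2n^{-\gamma}.\qquad∎$$
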